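# ROBUST SEMIDEFINITE PROGRAMS WHOSE DUALS NEED LINEARLY MANY UNCERTAIN PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-posed robust semidefinite program with rational dependence on one scalar parameter is an ordinary semidefinite program (SDP), and so is its conic dual. We show that with two parameters the dual can be as far from an SDP as its dimension permits. The general robust linear constraint of degree $d$ in two bounded parameters has $m=\binom{d+2}{2}$ coefficients. Every description of its dual cone as a projection of a robust feasible set, with matrices of any size and semialgebraic data, uses at least $(1/18-o(1))m$ uncertain parameters. By comparison, $m-1$ parameters suffice for every closed convex semialgebraic set in $\mathbf R^m$. The bound persists when the perturbation level is relaxed by any finite factor. For a constraint with four parameters, we obtain a linear bound that holds even with adjustable variables. We also show that two or more full blocks of orders $p_i\ge2$, entering affinely, cost exactly $\sum(p_i-1)$ parameters in the worst case when adjustable variables are not allowed.

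**Key words.** robust semidefinite programming, duality, moment cone, spectrahedral shadow, adjustable robustness

**AMS subject classifications.** 90C22, 90C34, 14P10

**Notation.** We write $\operatorname{aff}$ and $\operatorname{ri}$ for the affine hull and relative interior. The *top form* of a polynomial is its homogeneous part of highest degree. A subspace is *rational* if it has a basis of rational vectors.

## 1. Introduction.

A robust semidefinite program (RSDP), in the sense of El Ghaoui, Oustry, and Lebret [8], minimizes a linear function of $x$ subject to

$$F(x)+L\Delta(I-D\Delta)^{-1}R(x)+\big(L\Delta(I-D\Delta)^{-1}R(x)\big)^T\succeq0\quad\forall\Delta\in\mathcal D,\ \|\Delta\|\le\rho. \tag{1}$$

Here $F,R$ are affine and $\mathcal D$ is a subspace of matrices. Two kinds of perturbation can be eliminated from (1) without loss. A single full block is traded for one multiplier [8, Thm. 3.1]. A single scalar parameter, entering rationally and without poles, is traded for Gram matrices [7]. In both cases the feasible set is a *spectrahedral shadow*, that is, a projection of the feasible set of an SDP. Its dual cone is then a spectrahedral shadow too.

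The last section of [8] suggests turning to the dual for lower bounds on the robust optimal value. Beck and Ben-Tal [2] identified the dual of a robust problem as an optimistic one. We ask whether it can be put back in robust form with few parameters. We also ask how much of the perturbation can be eliminated when several blocks are present.

Let $s(Y)$ be the least number of scalar parameters in a robust matrix inequality whose feasible set projects onto $Y$. Let $a(Y)\le s(Y)$ be the least number when auxiliary variables may adjust to the parameters. Matrix sizes are unrestricted, and the data are semialgebraic. We prove the following.

1. The dual cone of the general two-parameter linear constraint of degree $d\ge6$ has $s\ge e^2+3e-2$, where $e=\lfloor d/6\rfloor$. So does every set between the dual cones at two positive perturbation levels (Theorem 3.1).
2. There are four-parameter linear constraints in $112k+28$ variables whose dual cones have $a\ge k$ (Theorem 5.2). Hence the largest values of both $s$ and $a$ over closed convex semialgebraic sets in $\mathbf R^m$ are $\Theta(m)$.
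3. For $D=0$ and at least two square full blocks of orders $p_i\ge2$, the worst-case value of $s$ is $\sum(p_i-1)$. For exactly two, that of $a$ is $\min(p_1,p_2)-1$ (Theorem 4.2). One block of order $p\ge2$ together with one scalar can give $s=p$ and $a=1$ (Theorem 5.1).

The closest earlier work is Scheiderer's. He proved that closed convex hulls of semialgebraic curves are spectrahedral shadows [14], while those of surfaces, including the cones in item 1, need not be [15]. Further examples are due to Fawzi [9], to Bodirsky, Kummer, and Thom [5], and to Nishijima [11]. In our terms these examples have $s\ge1$. Theorem 3.1 shows that the passage from curves to surfaces takes $s$ from zero to the largest possible order. Averkov [1] bounds a different resource, the order of the matrices.

We borrow the passage from lifts to certificates from [10], the magnification of a certificate at a generic point from [15, 9], and a maximal-volume normalization from [13]. The test polynomials are those of Choi and Lam [6]. Theorem 3.1 needs two successive magnifications. The first removes the auxiliary variables. The second examines a polynomial with many small clusters of zeros and shows that the parameters must locate all the clusters at once.

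Section 2 contains definitions and tools. Section 3 treats the two-parameter dual, and section 4 treats full blocks. Section 5 gives two examples involving adjustable variables. The structure theorem used in sections 4 and 5 is proved in Appendix A.

## 2. Problem definition.

### 2.1. Robust descriptions.

Let $\mathbf F(x,y_0,\dots,y_k,\theta)$ be a symmetric matrix, affine in the vectors $x,y_0,\dots,y_k$, whose coefficient matrices are semialgebraic functions of $\theta\in\mathbf R^k$. It is a *$k$-parameter description* of $Y\subseteq\mathbf R^m$ if

$$x\in Y\iff\exists y_0\ \forall\theta_1\ \exists y_1\cdots\forall\theta_k\ \exists y_k:\ \mathbf F\succeq0. \tag{2}$$

The description is *static* if $y_1,\dots,y_k$ are absent. We define $a(Y)$ as the least $k$ over all descriptions, and $s(Y)$ as the least $k$ over static ones. Neither continuity in $\theta$ nor strict feasibility is assumed. We always append a diagonal entry $1$ to $\mathbf F$.

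Both numbers vanish exactly on spectrahedral shadows. Neither increases under affine images, preimages, or sections.

For $k\ge1$, a nonempty semialgebraic set of dimension at most $k$ is a semialgebraic image of $\mathbf R^k$, so $\theta$ may range over any such set. In particular, finitely many constraints (1), each with $\dim\mathcal D\le k$, give a static $k$-parameter description. Listing supporting half-spaces by their unit normals gives

$$a(Y)\le s(Y)\le m-1 \tag{3}$$

for every closed convex semialgebraic $Y\subseteq\mathbf R^m$.

### 2.2. Extreme polynomials.

A nonzero nonnegative polynomial $h$ is *extreme* if every polynomial $g$ with $0\le g\le h$ is a multiple of $h$. If $T$ is a linear surjection, then $h\circ T$ is extreme as well, since a polynomial bounded on the fibers of $T$ is constant on them.

Choi and Lam [6] proved that the following forms are extreme and are not sums of squares:

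$$x^4y^2+y^4z^2+z^4x^2-3x^2y^2z^2,\qquad w^4+x^2y^2+y^2z^2+z^2x^2-4xyzw,$$

$$\sum_{i\in\mathbf Z/3}\big(x_i^2y_i^2+x_i^2y_{i+1}^2-2x_ix_{i+1}y_iy_{i+1}\big).$$

The sextic has seven real projective zeros. Taking a line that misses them as the line at infinity, we obtain a bivariate sextic $h_1$ with *positive definite top form*. Dehomogenizing the other two forms, the last at $x=(1,a,c)$, $y=(d,b,1)$, gives

$$h_2=\delta^2a^2+\delta^2b^2+a^2b^2+1-4\delta ab,$$

$$h_3=a^2b^2+c^2d^2+a^2+b^2+(c-d)^2-2ab(c+d).$$

Each of $h_1,h_2,h_3$ is extreme, and none is a sum of squares.

**LEMMA 2.1.** *Let $g(t,z)=\mu(t)^T\Gamma(z)\mu(t)$, where $\mu=(1,t,\dots,t^r)^T$ and $\Gamma$ is an everywhere positive semidefinite matrix polynomial. If $g$ is extreme and its leading coefficient in $t$ is constant, then $g$ is a square.*

*Proof.* If the last diagonal entry of $\Gamma$ vanishes identically, so does the last row, and we may decrease $r$. Hence we may assume that this entry is a constant $c>0$. Let $\gamma$ be the last column. The Schur complement gives $\Gamma\succeq\gamma\gamma^T/c$, so $g\ge(\gamma^T\mu)^2/c$. This square is nonzero, and $g$ is extreme. ∎

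### 2.3. Semialgebraic tools.

We use semialgebraic choice and the inequality $\dim(\overline S\setminus S)<\dim S$ for nonempty semialgebraic $S$; see [4]. We also use Farkas' lemma, combined with Carathéodory's theorem, in the following form. Suppose a nonempty subset of an $n$-dimensional affine space is defined by a family of affine inequalities that includes $1\ge0$. Then each affine function nonnegative on it is a limit of nonnegative combinations of $n+1$ members of the family.

The next lemma is Puiseux's theorem with parameters; compare [12].

**LEMMA 2.2.** *Let $\Omega$ be an open ball and $g(u,\eta)$ a semialgebraic map on $\Omega\times(0,\eta_0)$. After shrinking $\Omega$, there are integers $\nu\ge1$, $\gamma\ge0$ such that $\sigma^\gamma g(u,\sigma^\nu)$ extends analytically from small $\sigma>0$ to $\Omega\times(-\sigma_0,\sigma_0)$. The factor $\sigma^\gamma$ can be omitted for any component that stays bounded as $\eta\to0$ for each $u$.*

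*Proof.* Each component is a root of a squarefree polynomial over $\mathbf R[u,\eta]$. Multiply the leading coefficients, the discriminants, and a nonzero polynomial vanishing at the discontinuities of $g$. The product is $\eta^jP(u,\eta)$, with $P(u_0,0)\ne0$ for some $u_0\in\Omega$.

On a complex polydisc about $(u_0,0)$, with $\{\eta=0\}$ removed, the roots form a finite unramified covering. They become single-valued when $\eta=\sigma^\nu$, and they grow at most polynomially in $1/|\sigma|$. Thus they have at worst a pole along $\sigma=0$, which boundedness excludes. ∎

Applied to indicator functions, the lemma lets us assume that any given semialgebraic property is constant on $\Omega\times(0,\eta_0)$, after shrinking $\Omega$ and $\eta_0$.

**LEMMA 2.3.** *Let $\mathcal W$ be a finite-dimensional space of functions analytic on a ball about $0$. There are a normed space $\mathcal H$ of polynomials, a finite set $Z$, and isomorphisms $w\mapsto[w]_\epsilon$ from $\mathcal W$ to $\mathcal H$, polynomial in $\epsilon>0$, such that for small $\epsilon$*

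$$\|[w]_\epsilon\|\le2\sum_{z\in Z}|w(\epsilon z)|,\qquad w(\epsilon z)-[w]_\epsilon(z)=O(\epsilon)\|[w]_\epsilon\|.$$

*The second estimate is uniform in $w$ and for $z$ in compact sets.*

*Proof.* Take a basis $w_i$ adapted to the filtration by order of vanishing at $0$. The lowest homogeneous parts $\bar w_i$, of degrees $d_i$, are linearly independent. Let $\mathcal H$ be their span and put $[w_i]_\epsilon=\epsilon^{d_i}\bar w_i$. Taylor's formula gives the second estimate. Choose $Z$ so that $\sum_{z\in Z}|g(z)|$ is a norm on $\mathcal H$. With this norm, the first estimate follows from the second. ∎

## 3. The dual of a two-parameter constraint.

Consider the robust linear constraint

$$\mathcal X_\rho=\Big\{x:\ \sum_{i+j\le d}x_{ij}\delta_1^i\delta_2^j\ge0\ \text{ for all }\|\delta\|_\infty\le\rho\Big\}.$$

It has the form (1) by [8, Lem. 2.1]. We identify $x$ with a polynomial. The dual cone $\mathcal M_\rho$ is generated by the evaluations $\mathrm{ev}_\delta$, $\|\delta\|_\infty\le\rho$, so it is the truncated moment cone of the square.

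Subsets of $\mathcal M_\rho$ supply lower bounds. If $f_0+\sum x_if_i\in\mathcal X_\rho$ and $\mu\in\mathcal M_\rho$ satisfies $\mu(f_i)=c_i$, then $c^Tx\ge-\mu(f_0)$. The weakest guarantee of this kind that one might ask of such a subset is that it contain $\mathcal M_{\rho'}$ for some $\rho'>0$.

**THEOREM 3.1.** *Let $d\ge6$, $e=\lfloor d/6\rfloor$, and $0<\rho'\le\rho$. If $\mathcal M_{\rho'}\subseteq Y\subseteq\mathcal M_\rho$, then*

$$s(Y)\ge e^2+3e-2.$$

*In particular, $(1/18-o(1))m\le s(\mathcal M_\rho)\le m-1$, where $m=\binom{d+2}2$.*

For the rest of this section, fix a static $k$-parameter description of $Y$.

### 3.1. Removing the auxiliary variables.

**LEMMA 3.1.** *There are an integer $N$ and a semialgebraic set $\mathcal B$, of dimension at most $k$, with the following properties. The elements of $\mathcal B$ are matrix polynomials of fixed order and bounded degree, positive semidefinite on $\mathbf R^2$. Every nonnegative polynomial $f$ on $\mathbf R^2$ of degree at most $d$ can be written*

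$$f(z)=\sum_{j=1}^Nv_j^TB_j(z)v_j$$

*with $B_j\in\mathcal B$ and constant vectors $v_j$.*

*Proof.* Choose a semialgebraic witness $y_0(z)$ for $\mathrm{ev}_z\in Y$. It is analytic on some disc, whose center we take as the origin. There,

$$A(z,\theta)=\mathbf F(\mathrm{ev}_z,y_0(z),\theta)\succeq0.$$

The entries of $A(\cdot,\theta)$ lie in the space $\mathcal W$ spanned by the components of $y_0$ and the polynomials of degree at most $d$. A nonnegative $f$ defines a valid linear inequality on $Y$, hence on the lifted feasible set. By Farkas' lemma, $f$ is a limit in $\mathcal W$ of sums $\sum_{j\le N}v_j^TA(\cdot,\theta_j)v_j$, with $N$ fixed.

Apply Lemma 2.3 to $\mathcal W$ and put

$$S=\sum_{z\in Z}A(\epsilon z,\theta),\qquad\hat A=(S^\dagger)^{1/2}A(\cdot,\theta)(S^\dagger)^{1/2},$$

where $\dagger$ denotes the pseudoinverse. If $Sv=0$, then $A(\cdot,\theta)v$ vanishes on $\epsilon Z$, hence identically. Therefore $A=S^{1/2}\hat AS^{1/2}$. Also $\sum_{z\in Z}\hat A(\epsilon z)\preceq I$, so $[\hat A]_\epsilon$ is bounded uniformly in $\theta$ and small $\epsilon$.

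The pairs $([\hat A]_\epsilon,\epsilon)$ with $\epsilon>0$ form a semialgebraic set $\mathcal G$ of dimension at most $k+1$. Let $\mathcal B=\{B:(B,0)\in\overline{\mathcal G}\}$. Then $\dim\mathcal B\le k$. Each $B\in\mathcal B$ is a locally uniform limit of functions $\hat A(\epsilon z)$, so it is positive semidefinite on the whole plane.

Given $f$, approximate the nonnegative polynomial $f(\cdot/\epsilon)$ by a sum as above, with an error $w$ such that $\|[w]_\epsilon\|\le\epsilon$. With $\hat v_j=S_j^{1/2}v_j$, we get

$$\sum_j\hat v_j^T\hat A_j(\epsilon z)\hat v_j\to f(z),\qquad\sum_j\|\hat v_j\|^2\to\sum_{z\in Z}f(z).$$

Pass to a subsequence along which all $\hat v_j$ and $[\hat A_j]_\epsilon$ converge. ∎

The summands are now polynomials dominated by $f$ on the whole plane, so their degrees do not exceed that of $f$. This bound will tie together their behavior at distant points.

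### 3.2. Pencils of curves.

Call a pair $(P,Q)$ of bivariate polynomials of degree $e$ *regular* if $Q=0$ is a smooth complex projective curve and $P=Q=0$ has $e^2$ real solutions $p_i$, each with nonsingular Jacobian $J_i$. Regularity is an open condition. A small generic perturbation of $\big(\prod_{i=1}^e(z_1-i),\prod_{i=1}^e(z_2-i)\big)$ is regular. We need the following classical fact.

**LEMMA 3.2.** *Let $(P,Q)$ be regular. A polynomial $G$ of degree at most $re$ that vanishes to order at least $r$ at every $p_i$ is a form of degree $r$ in $P,Q$ with constant coefficients.*

*Proof.* By Bézout's theorem, the $p_i$ are all the projective intersection points. Thus $G/P^r$ has no pole on the curve $Q=0$ and equals a constant $c$ there. Write $G-cP^r=QG'$. Then $G'$ has degree at most $(r-1)e$ and vanishes to order at least $r-1$ at each $p_i$. Induct on $r$. ∎

Fix a regular pair $(P_0,Q_0)$ and a complement $\mathcal C$ of its span in the polynomials of degree at most $e$. For small $u\in\mathcal C\times\mathcal C$, put $(P,Q)=(P_0,Q_0)+u$. The space of $u$ has dimension

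$$\ell=2\Big(\binom{e+2}2-2\Big)=e^2+3e-2.$$

The map $u\mapsto(p_i(u))_i$ is an immersion. Indeed, suppose its derivative vanishes in a direction $(\dot P,\dot Q)$. Then $\dot P,\dot Q$ vanish at all $p_i$. By Lemma 3.2 they lie in $\operatorname{span}(P,Q)\cap\mathcal C=\{0\}$.

### 3.3. Proof of Theorem 3.1.

Assume $k<\ell$. Lemma 3.1 gives a decomposition, semialgebraic in $(u,\eta)$,

$$h_1(P/\eta,Q/\eta)=\sum_{j=1}^Ng_j,\qquad g_j=v_j^TB_jv_j,\qquad\deg g_j\le6e. \tag{4}$$

At the point $p_i+\eta z$, the left side tends to $h_1(J_iz)$ as $\eta\to0$.

*Step 1: a summand takes the same share at every $p_i$.* Let $V_r$ be the space of polynomials of degree at most $6e$ vanishing to order at least $r$ at all $p_i$. By Lemma 3.2, $V_6$ consists of the sextic forms in $P,Q$, and $V_7=0$. Fix an inner product and write

$$g_j=\sum_{r=0}^6\eta^{-r}g_{jr},\qquad g_{jr}\in V_r\cap V_{r+1}^\perp.$$

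For fixed $u$, the $g_{jr}$ stay bounded as $\eta\to0$. Otherwise, divide by their largest norm and take a limit $(\bar g_r)\ne0$. Since $g_j(p_i+\eta z)$ stays bounded, the degree-$r$ Taylor parts of the $\bar g_r$ at $p_i$ sum to zero. They have different degrees, so each is zero. This holds at every $p_i$, whence $\bar g_r\in V_{r+1}\cap V_{r+1}^\perp=0$, a contradiction.

By Lemma 2.2 we may shrink the domain of $u$, put $\eta=\sigma^\nu$, and assume that the $g_{jr}$ are analytic in $(u,\sigma)$ through $\sigma=0$. Then $g_j(p_i(u)+\eta z)$ extends continuously in $(u,\sigma,z)$ to $\sigma=0$. Its value there is a polynomial between $0$ and $h_1(J_iz)$, so it equals $w_{ji}(u)h_1(J_iz)$.

At $\sigma=0$ we have $g_{j6}=c(P,Q)$ for a single binary form $c$. The degree-six part of the limit is $c(J_iz)$. Hence $c$ is $w_{ji}$ times the top form of $h_1$, and $w_{ji}=w_j$ does not depend on $i$. By (4), $\sum_jw_j=1$. Choose $j$ with $w_j>0$ on a smaller ball, and drop this index. For **every** $i$,

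$$g(p_i(u)+\eta z)\to w(u)h_1(J_i(u)z),\qquad w(u)>0, \tag{5}$$

locally uniformly in $(u,z)$.

*Step 2: move $u$ without changing $B$.* We may assume that $B(u,\eta)$ is analytic for small $\eta>0$. Its Jacobian in $u$ has rank at most $k<\ell$. Choose a semialgebraic unit vector $\xi(u,\eta)$ in the kernel. After another use of Lemma 2.2, $\xi$ and $\sigma^\gamma v$ are analytic through $\sigma=0$.

Let $u(t,\sigma)$ be the integral curve of $\xi$ from a fixed initial point. It is analytic near $(0,0)$ and has unit speed. For $\sigma>0$, the matrix polynomial $B$ is constant along it.

*Step 3: normalize the dependence on $t$.* Let $U_\sigma$ be the span of the components of $v$ along the curve, as functions of $t$. Among the components of $\sigma^\gamma v$, take a maximal family $\psi_0,\dots,\psi_r$ whose Wronskian in $t$ is not identically zero in $(t,\sigma)$. It is a basis of $U_\sigma$ for all small $\sigma>0$.

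If the Wronskian vanishes identically at $\sigma=0$, a constant change of basis makes one $\psi_l$ divisible by $\sigma$. Dividing lowers the order of the Wronskian in $\sigma$. After finitely many such steps, the Wronskian is nonzero at some $(t_0,0)$. An analytic change of basis then gives

$$\psi_l(t,\sigma)=(t-t_0)^l+O(|t-t_0|^{r+1}),\qquad0\le l\le r,$$

uniformly in $\sigma$. Consequently $\mu_\sigma(\tau)=\big(\eta^{-l}\psi_l(t_0+\eta\tau,\sigma)\big)_l$ tends to $\mu(\tau)=(1,\dots,\tau^r)^T$.

*Step 4: magnify at a point that moves.* By the immersion property, some $p_i(u(t,0))$ has velocity $\dot p\ne0$ at $t_0$. Take $g$ at time $t_0+\eta\tau$ and evaluate it at $p_i(u(t_0,\sigma))+\eta z$. Since $B$ does not depend on $t$, the result is

$$\mu_\sigma(\tau)^T\Gamma_\sigma(z)\mu_\sigma(\tau),$$

where $\Gamma_\sigma$ is a positive semidefinite matrix polynomial of bounded degree. By (5), this expression tends to $w\,h_1(J_i(z-\tau\dot p))$, with $w>0$.

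Evaluation at $r+1$ distinct values of $\tau$ shows that $\Gamma_\sigma(z)$ stays bounded for each $z$. A subsequence therefore converges to a positive semidefinite matrix polynomial $\Gamma$, and

$$w\,h_1\big(J_i(z-\tau\dot p)\big)=\mu(\tau)^T\Gamma(z)\mu(\tau).$$

The left side is extreme. Its coefficient of $\tau^6$ is a positive constant, because the top form of $h_1$ is positive definite. By Lemma 2.1 it is a square. Setting $\tau=0$ makes $h_1$ a square, a contradiction. The upper bound is (3). ∎

## 4. Several full perturbations.

### 4.1. Local structure of a description.

Let $\Omega\subseteq\mathbf R^\ell$ be an open ball, and let $Y$ be a nonempty set of polynomials of bounded degree, each nonnegative on $\Omega$. Let $W\subseteq\mathbf R^\ell$ be a subspace. A polynomial $\bar f$ on $W$ is a *magnification* of $Y$ if, for every $u_0\in\Omega$ and all small $\epsilon>0$, it lies in the closure of the set of polynomials

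$$z\in W\mapsto f(u_0+\epsilon z),\qquad f\in Y.$$

The following theorem is proved in Appendix A. The order of quantifiers matters: $W$ may be chosen after the $E_j$.

**THEOREM 4.1.** *If $Y$ has a $k$-parameter description, there are subspaces $E_1,\dots,E_N\subseteq\mathbf R^\ell$ of codimension at most $k$ with the following property. Let $W$ be rational, with all $E_j\cap W\ne0$. Every magnification $\bar f$ on $W$ satisfies*

$$\bar f(z)=\sum_{j=1}^Nq_j(z)^TG_j(z)q_j(z)\quad\text{almost everywhere on }W. \tag{6}$$

*Here $q_j$ is a polynomial vector, and $G_j\succeq0$ is Borel, locally bounded, and invariant under translation by $E_j\cap W$. For a static description, the $G_j$ are polynomial.*

**COROLLARY 4.1.** *In this setting, let $T:W\to\mathbf R^r$ be a linear surjection such that $h\circ T$ is a magnification.*

(a) *If $T(E_j\cap W)=\mathbf R^r$ for every $j$, then $h$ is a sum of squares.*

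(b) *If the description is static, $h$ is extreme, and its top form vanishes identically on none of the spaces $T(E_j\cap W)$, then $h$ is a square.*

*Proof.* Let $g_j$ be the summands in (6).

(a) Let $\iota_j:\mathbf R^r\to E_j\cap W$ be a right inverse of $T$. For $\kappa\in\ker T$, the polynomial $y\mapsto g_j(\kappa+\iota_jy)$ is a sum of squares. For almost every $\kappa$ it is at most $h$. Average it over balls in $\ker T$ with radii tending to infinity. Sums of squares of bounded degree form a closed cone, so along a subsequence the averages converge to sums of squares $\bar g_j$.

For almost every $y$, the function $g_j$ is essentially bounded on $T^{-1}(y)$. Shifting the balls by $\iota_1y-\iota_jy$ therefore leaves the limit unchanged. Averaging (6) over $\iota_1y+\ker T$ now gives $h=\sum\bar g_j$.

(b) By extremality, some $g_j$ is a positive multiple of $h\circ T$. Choose coordinates $(t,z')$ on $W$ whose $t$-axis lies in $E_j\cap W$ and is not a zero of the top form of $h\circ T$. Then $G_j$ is independent of $t$, and the leading coefficient of $g_j$ in $t$ is constant. Expand $q_j$ in powers of $t$ and apply Lemma 2.1. ∎

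### 4.2. Choosing the subspace.

The *split form* on $\mathbf R^{2n}$ is $u_1u_2+\dots+u_{2n-1}u_{2n}$.

**LEMMA 4.1.** *Let $U=U_0\oplus U_1\oplus\dots\oplus U_g$, where $U_i=\mathbf R^{2n_i}$, $n_i\ge1$, carries the split form $A_i$ for $i\ge1$. Let $E_1,\dots,E_N$ be subspaces of $U$. There are rational subspaces $W_i\subseteq U_i$ and linear surjections $T_i:W_i\to\mathbf R^2$ such that:*

(i) *on $W_i$, the form $A_i$ is the product of the two components of $T_i$;*

(ii) *with $W=U_0\oplus\bigoplus W_i$ and $T=\mathrm{id}\oplus\bigoplus T_i$, each $T(E_j\cap W)$ either contains one of the $g$ planes $\mathbf R^2$ or has dimension at least $\dim E_j-\sum(n_i-1)$.*

*Proof.* Suppose some $n_i\ge2$. The rational zeros of $A_i$ are Zariski dense in an irreducible quadric that spans $U_i$. Choose a nonzero one, $\zeta$, outside every $E_j\cap U_i$ that is proper in $U_i$.

Replace $U_i$ by $\zeta^\perp/\mathbf R\zeta$, with orthogonality taken for $A_i$. The induced form is split over $\mathbf Q$, of dimension $2n_i-2$. Replace each $E_j$ by the image of its intersection with the hyperplane $u_i\in\zeta^\perp$.

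If $E_j$ contained some $U_l$, $l\ge1$, the new $E_j$ contains the new $U_l$. Otherwise $\zeta\notin E_j$, and its dimension falls by at most one. Repeat until all $n_i=1$. ∎

### 4.3. The exact count.

**THEOREM 4.2.** *Let $\mathcal D$ consist of the block-diagonal matrices with $r\ge2$ full square blocks of orders $p_i\ge2$. Over all robust feasible sets (1) with this structure and $D=0$, the largest value of $s$ is $\sum(p_i-1)$. If $r=2$, the largest value of $a$ is $\min(p_1,p_2)-1$. Both values are attained with matrices of order $2\sum p_i$.*

*Proof.* Take $\rho=1$.

*Upper bounds.* For a test vector $\xi$, block $i$ contributes $2(L_i^T\xi)^T\Delta_iR_i(x)\xi$. Its minimum over $\|\Delta_i\|\le1$ is attained at a hyperplane reflection. Reflections form a set of dimension $p_i-1$, which bounds $s$. If $r=2$, let the smaller block range over reflections. Eliminate the other by [8, Thm. 3.1], with an adjustable multiplier, or discard it if its $L_i$ is zero. This bounds $a$.

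*The instance.* Let $p=\sum p_i$ and $L=[I_p\ 0]^T\in\mathbf R^{2p\times p}$. Take the entries of $F$ and $R$ as decision variables, and call the robust feasible set $\mathcal X$. Let $\mathcal Q$ be the cone of quadratic forms nonnegative on

$$\mathcal V=\{(z,w)\in\mathbf R^p\times\mathbf R^p:\ \|z_i\|=\|w_i\|\text{ for each block }i\}.$$

We claim that $Q\in\mathcal Q$ if and only if, for some scalar $\kappa$,

$$Q+\kappa(\|z\|^2-\|w\|^2)=z^TF_1z+2w^TR_1z-w^THw,\qquad\big(\mathbf{diag}(F_1,H),[R_1\ H]\big)\in\mathcal X. \tag{7}$$

At the test vector $(z,\zeta)$, with $w=\Delta^Tz$, the robust inequality reads

$$z^TF_1z+2w^TR_1z-w^THw+(\zeta+w)^TH(\zeta+w)\ge0.$$

Taking $\zeta=-w$ proves sufficiency. Conversely, choose $\kappa$ so that $H\succeq0$. The form in (7) is then concave in $w$. It is nonnegative at the extreme points of the product of balls $\|w_i\|\le\|z_i\|$, hence on the whole product. This proves the claim.

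Choose coordinates in which $\|z_i\|^2-\|w_i\|^2=t_i\alpha_i-A_i(u_i)$, where $A_i$ is the split form on $\mathbf R^{2(p_i-1)}$. Let $Y$ be the set of polynomials in $u$ obtained from $\mathcal Q$ by substituting $t_i=1$, $\alpha_i=A_i(u_i)$. They are nonnegative. By (7), $s(Y)\le s(\mathcal X)$ and $a(Y)\le a(\mathcal X)$. Translations and dilations of $u$ are induced by linear automorphisms of $\mathcal V$, so they preserve $Y$.

*A magnification.* Divide the blocks into two nonempty groups. This splits the $u$-space as $U_1\oplus U_2$, of dimensions $2n_1$ and $2n_2$, where $n=n_1+n_2=\sum(p_i-1)$. Give each part the sum of its forms $A_i$.

Let $W,T$ satisfy Lemma 4.1(i). Extend $T$ linearly to all $u$ and write $Tu=(a,b,c,d)$. Let $\alpha,\beta$ be the sums of the $\alpha_i$ over the two groups, and put

$$Q_0=\alpha^2+\beta^2+a^2+b^2+(c-d)^2-2\alpha(c+d).$$

Let $\Lambda$ be the subspace on which $u\in W$ and all $t_i$ have a common value $t$. On $\mathcal V\cap\Lambda$ we have $t\alpha=ab$ and $t\beta=cd$. If $t\ne0$, then $Q_0=t^2h_3(Tu/t)\ge0$. If $t=0$, then $cd=0$ and

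$$Q_0=(\alpha-c-d)^2+\beta^2+a^2+b^2\ge0.$$

By compactness of the unit sphere, for each $\eta>0$ the form $Q_0+\eta\|\cdot\|^2+\kappa\operatorname{dist}(\cdot,\Lambda)^2$ lies in $\mathcal Q$ for large $\kappa$. The restrictions to $W$ of the resulting polynomials tend to $h_3\circ T$ as $\eta\to0$. By the invariance of $Y$, $h_3\circ T$ is a magnification.

*Lower bound on $s$.* Suppose $s(Y)\le n-1$. The subspaces of Theorem 4.1 have dimension at least $n+1$. Choose $W,T$ by Lemma 4.1. Each $T(E_j\cap W)$ has dimension at least three, or contains the $(a,b)$-plane or the $(c,d)$-plane. The top form $a^2b^2+c^2d^2$ vanishes identically on no such space. Corollary 4.1(b) makes $h_3$ a square, which is false.

*Lower bound on $a$.* Suppose $a(Y)\le\min(n_1,n_2)-1$. Then $\dim(E_j\cap U_i)\ge n_i+1$. Apply Lemma 4.1 in each $U_i$ separately to these intersections. We get $T(E_j\cap W)=\mathbf R^4$ for all $j$. Corollary 4.1(a) makes $h_3$ a sum of squares, which is also false. ∎

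## 5. Examples.

### 5.1. One full block and one scalar.

Each of these perturbations can be eliminated when it appears alone. To combine them, let $L=[I_p\ 0]^T\in\mathbf R^{2p\times p}$. Let $\mathcal X$ be the set of matrix polynomials $(F,R)$, of degree at most two in $\delta$, such that

$$F(\delta)+L\Delta R(\delta)+R(\delta)^T\Delta^TL^T\succeq0\quad\text{for all }|\delta|\le1,\ \Delta\in\mathbf R^{p\times p},\ \|\Delta\|\le1.$$

**THEOREM 5.1.** *For $p\ge2$, we have $s(\mathcal X)=p$ and $a(\mathcal X)=1$.*

*Proof.* Reflections give $s\le p$, and an adjustable multiplier gives $a\le1$. It remains to prove $s\ge p$, which also excludes $a=0$.

Use (7) with one block and with $Q$ of degree at most two in $\delta$. A single $\kappa$ works on all of $[-1,1]$. We obtain a set $Y$ of polynomials in $(\delta,u)\in\mathbf R\times\mathbf R^{2(p-1)}$, nonnegative for $|\delta|\le1$, with $s(Y)\le s(\mathcal X)$.

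If $s(Y)\le p-1$, then $\dim E_j\ge p$. Lemma 4.1, with $U_0=\mathbf R$, gives $T(\delta,u)=(\delta,a,b)$ such that every $T(E_j\cap W)$ has dimension at least two. The quadratic form

$$Q_0(\delta)=\delta^2(a^2+b^2)+\alpha^2+t^2-4\delta t\alpha$$

is nonnegative on $t\alpha=ab$ for every real $\delta$. Indeed, it equals $t^2h_2(\delta,a/t,b/t)$ when $t\ne0$, and it is a sum of squares when $t=0$.

Apply the compactness argument of section 4.3 to $Q_0((\delta-\delta_0)/\epsilon)$, uniformly for $|\delta|\le1$, and use the invariance in $u$. This shows that $h_2\circ T$ is a magnification. The top form of $h_2$ vanishes only on the three axes, so Corollary 4.1(b) gives a contradiction. ∎

### 5.2. A dual that adjustable variables do not simplify.

Theorem 5.1 shows that a bound on $s$ gives no growing bound on $a$. With two more parameters in the primal constraint, we can bound $a$ directly.

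**THEOREM 5.2.** *For every $k\ge1$, there is a polynomial map $g:\mathbf R^4\to\mathbf R^m$, with $m=112k+28$, such that the dual cone $Y$ of*

$$\{x:\ g(\delta)^Tx\ge0\text{ for all }\|\delta\|_\infty\le1\}$$

*satisfies $a(Y)\ge k$.*

*Proof.* Identify $\mathbf R^{k+1}$ with the univariate polynomials $u$ of degree at most $k$. Let $\tilde h_1$ be the homogenization of $h_1$. Define nonnegative polynomials on $\mathbf R^{k+1}$ by

$$f_\delta(u)=\tilde h_1\big(u(\delta_1)-\delta_2,\ u'(\delta_1)-\delta_3,\ \delta_4\big).$$

Each is a combination of the coefficients of the products $u^i(u')^j$, $i+j\le6$. Hence they all lie in a space of dimension at most

$$\sum_{r=0}^6(r+1)(rk+1)=112k+28.$$

Let $g(\delta)$ be the coordinates of $f_\delta$ in this space, padded with zeros if necessary. Then $Y$ is the closed cone generated by the $f_\delta$ with $\|\delta\|_\infty\le1$.

For $|t|\le1$, put $T_tu=(u(t),u'(t))$. Take $\Omega$ so small that $\|T_tu_0\|_\infty\le1$ for all such $t$ and all $u_0\in\Omega$. With $\delta=(t,T_tu_0,\epsilon)$,

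$$\epsilon^{-6}f_\delta(u_0+\epsilon z)=h_1(T_tz).$$

Thus every $h_1\circ T_t$ is a magnification on $W=\mathbf R^{k+1}$.

If $a(Y)<k$, each $E_j$ contains two independent polynomials. Their Wronskian has finitely many zeros. Choose $t\in[-1,1]$ avoiding these zeros for all $j$. Then $T_tE_j=\mathbf R^2$ for all $j$, and Corollary 4.1(a) makes $h_1$ a sum of squares, a contradiction. ∎

## 6. Conclusions.

The exact elimination of a full block in [8] cannot be extended to two blocks by keeping a bounded number of uncertain parameters. Nor is a bounded number of parameters preserved by duality. Already for a two-parameter linear constraint, a static description of the dual needs, up to a constant factor, as many parameters as the list of all its supporting half-spaces.

These are statements about descriptions of sets. They do not bound running times, and they do not exclude approximation in Hausdorff distance.

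Three questions remain. We do not know the best constant in Theorem 3.1. We do not know whether $a(\mathcal M_\rho)$ grows with $d$, since our adjustable bound uses four parameters. We have also not determined the worst-case value of $a$ for three or more full blocks.

## Appendix A. Proof of Theorem 4.1.

### A.1. Approximate certificates.

For a history $\Theta=(\theta_1,\dots,\theta_i)$, call $w=(x,y_0,\dots,y_i)$ *winning* if the remaining part of (2) holds. Put $C_{-1}=Y$. Let $C_i=C_i(\Theta)$ consist of the winning points whose truncation, obtained by deleting $y_i$, lies in $\operatorname{aff}C_{i-1}$. Let $\Pi_i$ be the set of these truncations. All these sets are nonempty and convex, and they depend semialgebraically on the history. By construction,

$$\Pi_0=Y,\qquad C_{i-1}=\bigcap_{\theta_i}\Pi_i\ \ (i\ge1),\qquad\operatorname{aff}\Pi_i=\operatorname{aff}C_{i-1}.$$

A point of $\operatorname{ri}C_{i-1}$ lies in every $\operatorname{ri}\Pi_i$. Joining it by a segment to any point of $\bigcap\overline{\Pi}_i$ shows that

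$$\overline C_{i-1}=\bigcap_{\theta_i}\overline\Pi_i. \tag{8}$$

Define the *depth* of $w\in C$ as $\min\{(1+\|w\|)^{-1},\operatorname{dist}(w,\operatorname{aff}C\setminus C)\}$. The points of depth at least $c>0$ form a compact subset of $\operatorname{ri}C$.

Lift each $w\in\operatorname{ri}C_{i-1}$ to $C_i$ semialgebraically, choosing a lift with at least half the supremum of the available depths. A compact subset of $\operatorname{ri}\Pi_i$ lies in a polytope whose vertices lift to $\operatorname{ri}C_i$. Thus, for a fixed history, our rule sends compact subsets of $\operatorname{ri}C_{i-1}$ into compact subsets of $\operatorname{ri}C_i$.

Substituting the successive lifts into $\mathbf F$ gives a semialgebraic matrix $A(x,\theta)\succeq0$ for $x\in\operatorname{ri}Y$. We claim that, for a fixed $N$, every affine function nonnegative on $Y$ can be approximated uniformly on any compact subset of $\operatorname{ri}Y$ by sums

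$$\sum_{j=1}^Nv_j^TA(x,\theta^j)v_j.$$

We prove the corresponding statement on $C_i(\Theta)$, with scenarios $\theta^j$ extending $\Theta$, by descending induction. For $i=k$ it is Farkas' lemma in $\operatorname{aff}C_k$. For the inductive step, (8) and Farkas' lemma approximate a function nonnegative on $C_{i-1}$ by a sum of boundedly many functions, each nonnegative on some $\Pi_i$. Regard each as a function on the corresponding $C_i$, and apply the induction hypothesis on a compact set containing the lifts. The last step uses $\Pi_0=Y$.

Now write $f$ for $x$ and apply the claim to evaluation at $u\in\Omega$. Semialgebraic choice gives $v_j(u,\eta)$ and $\phi_j(u,\eta)\in\mathbf R^k$ such that

$$\Big|f(u)-\sum_jv_j^TA(f,\phi_j)v_j\Big|\le\eta\quad\text{whenever }f\text{ has depth at least }\eta. \tag{9}$$

### A.2. An exact certificate.

A bounded set $S\subseteq\mathbf R^n$ has elements $s_1,\dots,s_n\in S\cup\{0\}$ that express every point of $S$ with coefficients in $[-2,2]$. To see this, take a basis of its span from $S$ with at least half the supremal volume, and use Cramer's rule.

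Fix $j$ and drop it. Shrink $\Omega$ so that $v(\cdot,\eta)$ is bounded for each small $\eta$. Apply the preceding remark, semialgebraically, to the sets $\{v(u,\eta):\phi(u,\eta)=\theta\}$. This gives

$$v(u,\eta)=B(\phi(u,\eta),\eta)\,\hat v(u,\eta),\qquad\|\hat v\|_\infty\le2.$$

Put $K_{f,\eta}=B^TA(f,\phi)B$. This positive semidefinite matrix depends on $u$ only through $\phi$. Each nonzero diagonal entry is a value of a summand in (9). So $K_{f,\eta}$ is uniformly bounded as $\eta\to0$, for each $f\in\operatorname{ri}Y$.

In the static case, $K_{f,\eta}=\sum_lc_l(f)K^l(u,\eta)$ for finitely many fixed semialgebraic $K^l$. Shrink again so that these are bounded in $u$ for each $\eta$. Apply the same remark to the set of vectors $(K^l_{ab}(u,\eta))_l$, as $u$ and the entry $(a,b)$ vary. We obtain

$$K_{f,\eta}=\sum_lc'_l(f,\eta)M^l(u,\eta). \tag{10}$$

The $M^l$ are semialgebraic, independent of $f$, and have entries in $[-2,2]$. Each $c'_l$ is zero or a value of an entry of $K_{f,\eta}$, so it stays bounded.

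By Lemma 2.2, we may assume that $\partial\phi/\partial u$ has constant rank $r\le k$ and that one fixed $r\times r$ minor has the largest modulus. Let $I$ index its columns. The kernel is spanned by the fields

$$\xi_i=\partial_i+\sum_{l\in I}a_{il}(u,\eta)\partial_l\quad(i\notin I),\qquad|a_{il}|\le1.$$

They commute, since their brackets lie in the kernel and have no components outside $I$. After a further shrinking, Lemma 2.2 makes $\hat v$, $\xi_i$, and $M^l$ converge in $C^1$ to analytic limits. The limit fields commute and are independent. By Frobenius' theorem they are coordinate fields of an analytic chart. Let $b$ denote the remaining $r$ coordinates.

For $f\in\operatorname{ri}Y$, take a weak-star limit of $K_{f,\eta}$ in $L^\infty$, along one sequence for all $j$. The distributional equations $\xi_iK_{f,\eta}=0$ pass to the limit, which is therefore almost everywhere a function of $b$. Restoring $j$, we have on a ball $\Omega$ independent of $f$

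$$f(u)=\sum_j\hat v_j(u)^TK_{j,f}(b_j(u))\hat v_j(u)\quad\text{almost everywhere}. \tag{11}$$

Here $K_{j,f}\succeq0$ is bounded and Borel. In the static case, (10) places it in a finite-dimensional space of analytic functions that does not depend on $f$.

### A.3. Magnification.

Take a countable dense subset $Y_0$ of $\operatorname{ri}Y$. Choose $u_0\in\Omega$ such that, for every rational $W$ and every $j$:

(i) identity (11) holds almost everywhere on $(u_0+W)\cap\Omega$ for all $f\in Y_0$;

(ii) $\ker db_j\cap W$ has constant dimension near $u_0$, and so is tangent to an analytic foliation;

(iii) for every $r$, the span of the derivatives of $\hat v_j$ of order at most $r$ along the leaves has, at $u_0$, its largest dimension over a foliation chart independent of $r$.

Almost every point qualifies. Condition (i) follows from Fubini's theorem. Conditions (ii) and (iii) exclude countably many proper analytic subsets of countably many charts. Set $E_j=\ker db_j(u_0)$.

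Fix $W$ and a magnification $\bar f$. Choose $f_\epsilon\in Y_0$ with $f_\epsilon(u_0+\epsilon z)\to\bar f(z)$ coefficientwise on $W$. Fix $j$, and take analytic coordinates $(\beta,t)$ on $u_0+W$, centered at $u_0$, whose leaves are $\beta=\text{const}$. Then $b_j$ depends only on $\beta$.

Choose multi-indices $\alpha_i$ such that, for every $r$, the vectors $\partial_t^{\alpha_i}\hat v(0,0)$ with $|\alpha_i|\le r$ are a basis of the span in (iii). If there are none, this summand vanishes near $u_0$. Otherwise, by (iii), the same multi-indices give bases at $(\beta,0)$ for all small $\beta$. Taylor expansion in $t$ yields

$$\hat v(\beta,t)=\sum_i\psi_i(\beta,t)\,\partial_t^{\alpha_i}\hat v(\beta,0).$$

The $\psi_i$ are analytic and satisfy $\psi_i=O(\|t\|^{|\alpha_i|})$. Moreover, $\partial_t^{\alpha_l}\psi_i(\beta,0)$ is $1$ if $l=i$ and $0$ otherwise. Hence

$$\Psi_\epsilon(\beta,t)=\big(\epsilon^{-|\alpha_i|}\psi_i(\epsilon\beta,\epsilon t)\big)_i$$

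converges locally uniformly to a vector $q(t)$ of linearly independent polynomials.

At the point with coordinates $(\epsilon\beta,\epsilon t)$, the $j$th summand of (11) for $f_\epsilon$ equals $\Psi_\epsilon^TG_\epsilon(\beta)\Psi_\epsilon$ for some $G_\epsilon\succeq0$. By (i), this summand is essentially bounded on compact sets, uniformly in small $\epsilon$. Integrate over $\|t\|\le1$. Since $\int qq^Tdt\succ0$, the matrices $G_\epsilon$ are also essentially bounded on compact sets, uniformly in $\epsilon$.

Along a subsequence common to all $j$, they converge locally in the weak-star sense to a locally bounded $G\succeq0$. In the static case, the entries of $G_\epsilon$ have the form $w(\epsilon\beta)$, with $w$ in a fixed finite-dimensional space of analytic functions. Lemma 2.3 then shows that $G$ is polynomial.

Finally, the maps $z\mapsto\epsilon^{-1}(\beta,t)(u_0+\epsilon z)$ converge in $C^1$, on compact sets, to a linear isomorphism. Its $\beta$-component has kernel $E_j\cap W$. Changing variables against test functions, we can pass to the limit in each summand of (11). The result is (6). ∎

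## REFERENCES

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 128–151.

[2] A. Beck and A. Ben-Tal, *Duality in robust optimization: Primal worst equals dual best*, Oper. Res. Lett., 37 (2009), pp. 1–6.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, *Adjustable robust solutions of uncertain linear programs*, Math. Program., 99 (2004), pp. 351–376. (The source of the adjustable variables used in (2).)

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] M. Bodirsky, M. Kummer, and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[6] M.-D. Choi and T.-Y. Lam, *Extremal positive semidefinite forms*, Math. Ann., 231 (1977), pp. 1–18.

[7] H. Dette and W. J. Studden, *Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$*, Linear Algebra Appl., 345 (2002), pp. 169–193.

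[8] L. El Ghaoui, F. Oustry, and H. Lebret, *Robust solutions to uncertain semidefinite programs*, SIAM J. Optim., 9 (1998), pp. 33–52.

[9] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$*, Comm. Math. Phys., 386 (2021), pp. 1319–1335.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[11] M. Nishijima, *Copositive and completely positive cones over symmetric cones of rank at least 5*, arXiv:2602.23725.

[12] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984), pp. 555–560.

[13] T. Rothvoß, *Some 0/1 polytopes need exponential size extended formulations*, Math. Program., 142 (2013), pp. 255–268.

[14] C. Scheiderer, *Semidefinite representation for convex hulls of real algebraic curves*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 1–25.

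[15] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.
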